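# How Much Inequality Can Distributive Justice Justify?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much inequality a criterion of justice can justify by appeal to productivity. It uses Hooker's model, in which a fixed budget is allotted to $n$ recipients and the resulting output is shared in proportion to a common concave function of the allotments. Suppose that returns to scale are nonincreasing. We prove that at any optimum of any continuous, symmetric, quasiconcave and Paretian social welfare function, the equally distributed equivalent utility is at least $2n/(3n-2+\sqrt{4n^2-6n+3})$ times mean utility. The Rawlsian criterion attains this bound for every $n$. In particular, the difference principle always leaves the least advantaged more than two fifths of mean utility, and no larger constant is valid. We also find the closure of the set of efficiency–equality pairs that can be optimal. It is the same for the Rawlsian, Gini and alpha fairness criteria. For separable concave production, we characterize the utility distributions that can be Rawlsian in a society of large classes, and the pairs of similarly ranked allocations that can be Rawlsian and uniquely utilitarian in one society. Rawlsian justice can allot resources far less equally than utilitarianism, even when all functions are power functions.

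## 1 Introduction

The usual defense of inequality is that it pays. Resources do more good in productive hands, and some of the gain reaches everyone. The difference principle of Rawls [1971] accepts this defense whenever the gain reaches the least advantaged, and critics have objected that it thereby sets no evident limit on inequality [e.g. Cohen, 1992]. The same worry applies to any criterion that weighs equity against efficiency. Since productivity is hard to observe, one would like to know which distributions no assumption about productivity could justify.

Hooker [2010] provides a model in which this question is precise. Recipients differ in productivity, and each enjoys a share of total output that is proportional to the utility of his or her allotment. Hooker derives necessary conditions for a Rawlsian optimum, including a necessary condition for complete equality when the functions are powers. He concludes that Rawlsian justice calls for more equality than utilitarianism. The analysis leaves open how unequal an optimum can be, how much output it can sacrifice, and in what sense the comparison with utilitarianism holds in general.

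We answer these three questions. Our main result assumes only that output is continuous and monotone with nonincreasing returns to scale, and that the common utility function is concave. It covers every continuous, symmetric, quasiconcave and Paretian criterion. It says that the inequality of an optimal distribution of utility, measured by the criterion's own index, is less than 3/5, and it gives the best bound for each population size. The problem is nonconvex, and we obtain the sharp constant by combining a local optimality condition with a global one.

The closest general bounds concern the price of fairness [Bertsimas et al., 2011, 2012, Cao et al., 2023]. They limit the loss of total utility over convex utility sets, where the fraction retained can tend to zero as the population grows. Bachmat and Livni Navon [2026] give related bounds for allocation based on predictions. These results concern lost utility rather than remaining inequality, and the utility sets of Hooker's model need not be convex. Other work formulates equity criteria and examines the structure of their solutions [Hooker and Williams, 2012, Chen and Hooker, 2023, Elçi et al., 2025]. Economists have studied the inequality that is optimal in particular models of expenditure, taxation and wages [e.g. Arrow, 1971, Phelps, 1973, Bouchaud, 2020, Craig and Sher, 2026]. We know of no earlier sharp bound on optimal inequality that is uniform over both technologies and criteria.

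## 2 Overview of the Model

There are $n\ge2$ recipients. We write $\langle a\rangle$ for the mean of a vector $a$, take products of vectors componentwise, and set
$$\theta=1-1/n .$$
The budget is one unit per recipient, so that an *allocation* is a vector $x\ge0$ with $\langle x\rangle=1$.

A *society* consists of an output function $U$ and a utility function $v$. The function $U:\mathbb R^n_+\to\mathbb R_+$ is continuous and nondecreasing, with $U(\mathbf 1)>0$ and
$$U(sx)\ge s^pU(x),\qquad 0\le s\le 1. \tag{1}$$
Unless stated otherwise $p=1$, which means that returns to scale are nonincreasing. The function $v:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing, concave, and positive on $(0,\infty)$. We require neither smoothness nor that the functions vanish at zero. With $w_i=v(x_i)$, recipient $i$ enjoys utility
$$y_i=\frac{w_i}{\sum_j w_j}\,U(x). \tag{2}$$

A society is *separable* if $U(x)=\sum_iu_i(x_i)$, where each $u_i$ is continuous, nonnegative, nondecreasing and concave. It is *ordered* if in addition each $u_{i+1}-u_i$ is nondecreasing, which is Hooker's assumption that recipients are ranked by marginal productivity. Our main bounds also hold for nonseparable team production, but ordered societies suffice to attain them.

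A *criterion* is a continuous, symmetric, quasiconcave function $S$ on $\mathbb R^n_+$ that is Paretian, in the sense that $S(y)<S(y')$ whenever $y_i<y'_i$ for all $i$. An allocation is *optimal* if it maximizes $S(y)$. The *equally distributed equivalent* of $y$ is the number $\xi$ for which $S(\xi\mathbf 1)=S(y)$. It lies between $\min_iy_i$ and $\langle y\rangle$. The *equality*, *inequality* and *efficiency* of an allocation are
$$E=\frac{\xi}{\langle y\rangle},\qquad I=1-E,\qquad e=\frac{U(x)}{U^*},$$
where $U^*$ is the largest output of any allocation. The index $I$ is that of Kolm [1969], Atkinson [1970] and Sen [1973]. It depends on the criterion, and it vanishes identically for the utilitarian one.

We call a criterion $W$ *homogeneous* if it is concave and positively homogeneous of degree one, with $W(\mathbf 1)=1$. Then $\xi=W(y)$, and the optimization problem is
$$\max_x\; U(x)E(x),\qquad E(x)=\frac{W(w)}{\langle w\rangle}. \tag{3}$$
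Examples are the power means of order less than one, which represent alpha fairness and include Nash welfare, and the Gini criterion $n^{-2}\sum_{i,j}\min\{y_i,y_j\}$, for which $I$ is the Gini coefficient. The latter belongs to the *rank-weighted* criteria of Weymark [1981],
$$W(y)=\frac1n\sum_i\omega_iy_{(i)},\qquad \omega_1\ge\dots\ge\omega_n\ge0,\qquad\langle\omega\rangle=1,$$
where $y_{(1)}\le\dots\le y_{(n)}$. For these we write $\beta=1-\omega_n$.

The maximin criterion is rank-weighted with $\beta=1$, and its $E$ is the ratio of the smallest utility to the mean. We call its optimal allocations *Rawlsian*. They include Hooker's lexicographic maximum (lexmax) allocations.

## 3 Two Optimality Conditions

We first reduce the problem to the form (3). The device of generating a homogeneous function from one indifference surface appears in Blackorby and Donaldson [1978].

**Lemma 1** *An allocation that is optimal for some criterion is also optimal for a homogeneous criterion that assigns it the same equality.*

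*Proof.* Let $y^*$ be the optimal distribution and $\xi$ its equally distributed equivalent. Comparison with the allocation $\mathbf 1$ shows that $\xi>0$. The set $C=\{y:S(y)\ge S(y^*)\}$ is closed, convex, symmetric and closed upward. It contains $\xi\mathbf 1$, and all its points have mean at least $\xi$. Define
$$W(y)=\sup\bigl(\{0\}\cup\{s>0:\xi y/s\in C\}\bigr).$$
Then $W$ is finite, symmetric, nondecreasing and positively homogeneous, with $W(\mathbf 1)=1$. It is superadditive, by convexity of $C$ when both values are positive and by monotonicity otherwise. It is therefore concave. Its upper level sets $(s/\xi)C$ are closed, and monotonicity and homogeneity give lower semicontinuity. So $W$ is a homogeneous criterion.

If a strictly positive feasible $y$ had $W(y)>\xi$, then $\xi y/s\in C$ for some $s>\xi$, and we would have $S(y)>S(y^*)$. Every feasible $y$ is a limit of strictly positive feasible ones, obtained by moving its allocation toward $\mathbf 1$. Thus $W(y)\le\xi$ for all feasible $y$. Since $W(y^*)\ge\xi$, the lemma follows. ∎

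In the rest of this section the criterion is homogeneous and $p>0$ is arbitrary. The curvature of $v$ enters through a single number,
$$R=R(x)=\frac{v(1)}{\langle w\rangle},$$
which is at least 1 by Jensen's inequality. The first condition comes from a step of any length toward complete equality.

**Lemma 2** *Let $x$ be an allocation and $x^t=(1-t)x+t\mathbf 1$, where $0\le t\le1$. Then*
$$U(x^t)\ge(1-\theta t)^pU(x),\qquad E(x^t)\ge t+(1-t)\frac{E(x)}{R(x)} .$$

*Proof.* Since $x_i\le n$, we have $x^t\ge(1-\theta t)x$, and (1) gives the first inequality. Concavity of $v$ and $W$ gives $W(v(x^t))\ge(1-t)W(w)+tv(1)$, while $\langle v(x^t)\rangle\le v(1)$. This gives the second. ∎

The second condition comes from a small proportional tax whose proceeds go to the recipients with the smallest allotment.

**Lemma 3** *If $x$ is optimal and $I>0$, then for some $d\in[I,1]$,*
$$I\,(R-1+d)\Bigl(\theta+\frac1{nd}\Bigr)\le p\,\theta E. \tag{4}$$
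*If the criterion is rank-weighted, (4) holds with $d=I/\beta$.*

*Proof.* Index recipients so that $x_1\le\dots\le x_n$, and let $F=\{i:x_i=x_1\}$. Since $I>0$, the vector $w$ is not constant, and so $n\notin F$. A nondecreasing concave function is strictly increasing until it becomes constant, so $w_i>w_1$ for every $i\notin F$. Let $\hat x$ divide the whole budget equally among $F$.

*Step 1.* We first suppose that $x$ is strictly positive, without assuming it optimal. Let $\dot E$ be the one-sided derivative of $E$ in the direction $\hat x-x$. We show that $\theta\dot E$ is at least the left side of (4), for a $d$ as described.

Scale $v$ so that $\langle w\rangle=1$. Then $v(1)=R$ and $W(w)=E$. Let $v_i'$ be the right derivative of $v$ at $x_i$ if $i\in F$, and the left derivative otherwise. Then $0\le v_i'\le v_1'$, and $\dot w_i=v_i'(\hat x_i-x_i)$.

At the interior point $w$, the function $W$ is locally Lipschitz and its directional derivative is attained by a supergradient [Rockafellar, 1970, Theorems 10.4 and 23.4]. By homogeneity, there is therefore a vector $\pi$ with
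$$W(y)\le\langle\pi y\rangle\ \text{ for all }y\ge0,\qquad \langle\pi w\rangle=E,\qquad \dot E=\langle(\pi-E)\dot w\rangle .$$
Averaging over permutations of $F$ preserves these properties, so we may take $\pi$ constant on $F$. The first property gives $\pi\ge0$ and $P:=\langle\pi\rangle\ge1$. Applied to $w$ with two components exchanged, it shows that $w_i<w_j$ implies $\pi_i\ge\pi_j$. In particular, $\pi$ is largest on $F$.

The vector $\pi$ is not constant, because $\langle\pi w\rangle<1\le P$. Write
$$\pi=\gamma\mathbf 1+b\kappa,\qquad\gamma=\min_i\pi_i,\qquad b=P-\gamma\in(0,P].$$
Then $\kappa$ has mean 1 and minimum 0. Put $\rho=\langle\kappa w\rangle\ge0$ and $d=1-\rho$. From $E=\gamma+b\rho$ we get
$$\pi-E=b(\kappa-\rho),\qquad bd=P-E\ge I,\qquad 1\ge d\ge\frac{P-E}{P}\ge I. \tag{5}$$
If the criterion is rank-weighted, a small move preserves the order of $w$, and we may take $\pi$ to be $\omega$ averaged over $F$. Then $P=1$, $b=\beta$ and $d=I/\beta$.

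Now define the nonnegative weights
$$\sigma=d\kappa+\rho(\kappa-1)^+=\kappa-\rho+\rho(1-\kappa)^+ .$$
On $F$ we have $\kappa_i\ge1$, so $\sigma_i=\kappa_i-\rho$. Off $F$ we have $\sigma_i\ge\kappa_i-\rho$ and $\dot w_i\le0$. Hence $\dot E\ge b\langle\sigma\dot w\rangle$.

The numbers $a_i=\sigma_iv_i'$ are largest on $F$, and
$$\langle\sigma\dot w\rangle=a_1-\langle ax\rangle=\langle(a_1-a)x\rangle .$$
Using first $\theta x_i\ge x_i-1$ and then $v_i'(1-x_i)\ge R-w_i$, we obtain
$$\theta\langle\sigma\dot w\rangle\ge\langle(a_1-a)(x-1)\rangle=\langle a(1-x)\rangle\ge\langle\sigma(R-w)\rangle. \tag{6}$$

Let $\tau=\langle(\kappa-1)^+\rangle=\langle(1-\kappa)^+\rangle$. Since some $\kappa_i$ vanishes, $\tau\ge1/n$. On the indices with $\kappa_i>0$, the numbers $(1-1/\kappa_i)^+$ and $w_i$ are oppositely ordered. Chebyshev's sum inequality with probabilities $\kappa_i/n$ therefore gives $\langle(\kappa-1)^+w\rangle\le\tau\rho$. Thus
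$$\langle\sigma(R-w)\rangle\ge(R-\rho)(d+\rho\tau)\ge(R-1+d)\Bigl(\theta d+\frac1n\Bigr).$$
Together with (6) and $bd\ge I$, this completes Step 1.

*Step 2.* Return to the optimal $x$, which may have zero components, and let $x(t)=(1-t)x+t\hat x$. Let $\psi$ be the minimum of the left side of (4) over $d\in[I,1]$, or its value at $d=I/\beta$ in the rank-weighted case. It is a continuous nonnegative function of the allocation wherever $I>0$.

For small $t>0$, the allocation $x(t)$ is strictly positive, has the same set $F$, and has $I>0$. Since $\hat x-x=(\hat x-x(t))/(1-t)$, Step 1 shows that the continuous function $E(x(t))$ has right derivative at least $\psi(x(t))/\theta$ at every small $t>0$. Hence
$$E(x(t))\ge E+t\psi(x)/\theta-o(t).$$
On the other hand $U(x(t))\ge(1-t)^pU(x)>0$, so optimality requires $E(x(t))\le(1-t)^{-p}E$. Letting $t\to0$ gives $\psi(x)\le p\theta E$. ∎

## 4 Inequality in a Just Distribution

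The two conditions pull in opposite directions. If $R$ is large, Lemma 3 shows that a small tax improves a very unequal distribution. If $R$ is small, Lemma 2 shows that a large reform improves it. Balancing them yields the main result.

**Theorem 1** *In every society with nonincreasing returns to scale, and for every criterion, every optimal allocation satisfies*
$$E\ \ge\ E_n:=\frac{2n}{3n-2+\sqrt{4n^2-6n+3}}\ >\ \frac25,\qquad\qquad eE\ \ge\ \frac{n}{4(n-1)}\ >\ \frac14 .$$
*For every $n$, each of the bounds $E_n$ and $n/(4(n-1))$ is attained under the maximin criterion by a lexmax allocation in an ordered society.*

*Proof.* By Lemma 1 we may suppose that the criterion is homogeneous. The number
$$E_n=\frac{2}{1+2\theta+\sqrt{1+3\theta^2}}$$
is the smaller root of the convex quadratic
$$Q(E)=(1-\theta E/2)^2-E(1+\theta-\theta E).$$
Since $1/2\le\theta<1$ and $\sqrt{1+3\theta^2}\ge2\theta$, we have $2/5<E_n<2/3$ and $\theta E_n\le2/5$.

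Suppose that an optimal allocation has $E<E_n$, so that $Q(E)>0$ and $I>1/3$. Define
$$R_0=\frac{E(1+\theta-\theta E)}{1-\theta E},$$
which satisfies $(R_0-E)(1-\theta E)=\theta E$. From $Q(E)>0$ we get
$$R_0<1+\frac{(\theta E)^2}{4(1-\theta E)}\le1+\frac1{15}<1+I^2. \tag{7}$$

Inequality (4) remains true when $R$ is replaced by $R'=\min\{R,1+I^2\}$. Its left side is then nondecreasing in $d$ for $d\ge I$, because its derivative is
$$I\Bigl(\theta-\frac{R'-1}{nd^2}\Bigr)\ge I\Bigl(\theta-\frac1n\Bigr)\ge0 .$$
We may therefore set $d=I$, which yields $(R'-E)(1-\theta E)\le\theta E$. Thus $R'\le R_0$, and (7) implies $R=R'\le R_0$.

Optimality and Lemma 2 now give, for every $t\in[0,1]$,
$$E\ge(1-\theta t)\Bigl(t+(1-t)\frac E{R_0}\Bigr)=\frac{(1-\theta t)(1-\theta E+\theta t)}{1+\theta-\theta E}.$$
At $t=E/2$ this says that $Q(E)\le0$, a contradiction.

For the second bound, apply Lemma 2 with $t=1/(2\theta)$ to an allocation with output $U^*$. The optimal value of (3) is then at least $U^*t(1-\theta t)=U^*/(4\theta)$. Equality holds for the maximin criterion when $U(x)=x_n$ and $v(\alpha)=\alpha$, because an allocation with minimum $t$ then has $E=t$ and $e\le1-\theta t$. Attainment of $E_n$ is proved in Corollary 1 below. ∎

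The guarantee $E_n$ is about 0.602 for two recipients, 0.464 for five and 0.430 for ten, and it decreases to 2/5. Thus if anyone enjoys two fifths of mean utility or less, no technology with nonincreasing returns can reconcile the distribution with the difference principle. It follows that a Rawlsian distribution of utility has a Gini coefficient below 3/5. The second bound says that the least advantaged enjoy more than a quarter of the mean utility that a utilitarian planner could achieve.

## 5 Inequality in Rank-Weighted Models

For a rank-weighted criterion, the two optimality conditions describe exactly which levels of equality can be optimal. This remains true under increasing returns.

**Theorem 2** *Fix $n$, $p>0$ and a rank-weighted criterion with $\beta>0$. A number $E$ is the equality of an optimal allocation in some society satisfying (1) if and only if $E=1-\beta+\beta\rho$ for some $\rho\in[0,1]$ and there is an $R\ge1$ such that*
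$$\beta(R-\rho)(1-\theta\rho)\le p\,\theta E, \tag{8}$$
$$(1-\theta t)^p\Bigl(1-\beta+\beta\,\frac{\rho+(R-\rho)t}{R}\Bigr)\le E\quad\text{for all }t\in[0,1]. \tag{9}$$
*In this case $x^0=(0,\dots,0,n)$ is optimal and has equality $E$ in the society*
$$U(x)=x_n^p,\qquad v(\alpha)=\rho+\min\{(R-\rho)\alpha,\ n(1-\rho)\}. \tag{10}$$

*Proof.* Write $W(y)=(1-\beta)\langle y\rangle+\beta W_0(y)$, where $W_0$ is rank-weighted with top weight zero. Let $\rho(x)=W_0(w)/\langle w\rangle$, so that $E(x)=1-\beta+\beta\rho(x)$.

Suppose that $x$ is optimal. If $E=1$, take $\rho=R=1$. Otherwise take $\rho=\rho(x)$ and $R=R(x)$. Then (8) is (4) with $d=I/\beta=1-\rho$, and (9) follows from optimality and Lemma 2 applied to $W_0$.

Conversely, assume (8) and (9), consider the society (10), and put $b=R-\rho$. At $x^0$ we have $\langle w\rangle=1$ and $W_0(w)=\rho$, so the objective in (3) equals $n^pE$.

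For any allocation $x$, let $t$ be the mean of $x_1,\dots,x_{n-1}$, so that $x_n=n(1-\theta t)$. If $t>1$, then $x$ is strictly worse than $\mathbf 1$. So suppose that $t\le1$, and let $\mu$ be the mean of $w_1,\dots,w_{n-1}$. The weights of $W_0$ are nonincreasing and end in zero, so $W_0(w)\le\mu\le\rho+bt$. Hence
$$\rho(x)\le\frac{\mu}{\theta\mu+v(x_n)/n}\le\frac{\rho+bt}{\min\{R,\ 1+\theta bt\}}. \tag{11}$$
If the minimum is $R$, then (9) bounds the objective by $n^pE$. Otherwise the objective is at most $n^p$ times
$$(1-\theta t)^p\Bigl(1-\beta+\beta\,\frac{\rho+bt}{1+\theta bt}\Bigr).$$
This function of $t$ is log-concave on $[0,1]$, since its second factor is concave. At $t=0$ it equals $E$, which is positive by (9). Its logarithmic derivative there is $-p\theta+\beta b(1-\theta\rho)/E$, which is nonpositive by (8). So it never exceeds $E$, and $x^0$ is optimal. ∎

Thus the range of justifiable inequality depends on only one of the $n$ weights, namely the weight on the best-off recipient.

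**Corollary 1** *If $\beta=1$, the least equality of an optimal allocation over all societies satisfying (1) is the smallest positive root of*
$$\Bigl(1-\frac{\theta E}{1+p}\Bigr)^{1+p}=E(1+p\theta-\theta E). \tag{12}$$
*For the maximin criterion it is attained by a lexmax allocation. When $p=1$ it equals $E_n$ and is attained in an ordered society.*

*Proof.* Here $\rho=E$, and (8) says that
$$R\le R_0:=\frac{E(1+p\theta-\theta E)}{1-\theta E}.$$
The left side of (9) is nonincreasing in $R$. At $R_0$ it equals
$$\frac{(1-\theta t)^p(1-\theta E+p\theta t)}{1+p\theta-\theta E},$$
which is largest at $t=E/(1+p)$ by the weighted arithmetic-geometric mean inequality. So (9) holds at $R_0$ exactly when the left side of (12) is at most the right. In that case Bernoulli's inequality gives $R_0\ge1$. This condition fails at $E=0$ and holds at $E=1$, which proves the first claim. For $p=1$, equation (12) is $Q(E)=0$, and (10) is an ordered society.

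Under the maximin criterion, $x^0$ gives the optimal value $y^*$ to each of the first $n-1$ recipients. The middle term of (11) shows that the argument above bounds the mean utility of these recipients by $y^*$. Every Rawlsian allocation therefore gives each of them exactly $y^*$. Since $x^0$ has the largest output, it is lexmax. ∎

It may help to view the extreme case in a large society. Let one recipient produce $U=x_n$, let $v(\alpha)=\min\{\alpha,9n/16\}$, and give $t$ to everyone else. The smallest utility tends to $t(1-t)/\min\{1,t+9/16\}$. This function has two peaks of height 1/4, at $t=3/8$ and $t=1/2$. At the first, the least advantaged enjoy 2/5 of the mean. Raising the cap on $v$ slightly makes that peak more unequal, but it also makes it lower than the other.

Hooker also considers a social cost model, in which a multiple of the range of the allotments is subtracted from total utility. If the penalty is instead placed on utilities, we obtain $\sum_iy_i-\beta(\max_iy_i-\min_iy_i)$. For $0<\beta\le1$ this is $n$ times a rank-weighted criterion with parameter $\beta$. The mixture $(1-\beta)\langle y\rangle+\beta\min_iy_i$ has the same parameter. The next result covers both.

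**Corollary 2** *Let $p=1$, and for each $n$ choose a rank-weighted criterion with the same $\beta\in(0,1]$. The supremum of $I$ over optimal allocations in all societies of all sizes is*
$$\beta\quad\text{if }\beta\le\tfrac12,\qquad\qquad\frac{\sqrt\beta+2\beta}{1+2\sqrt\beta+2\beta}\quad\text{if }\beta>\tfrac12 .$$

*Proof.* We always have $I=\beta(1-\rho)\le\beta$. With $R=1$, conditions (8) and (9) hold whenever $I\le\theta E$. So every $I<1/2$ with $0\le I\le\beta$ occurs for large $n$. This settles the case $\beta\le1/2$.

Now let $\beta=r^2>1/2$ with $r>0$, and let $I>1/2$. Conditions (8) and (9) imply the same conditions with $\theta=1$. With $J=\beta(1-\rho/R)$, these read
$$R\le\rho+E/I,\qquad s(1-Js)\le E\ \text{ for all } s\in[0,1]. \tag{13}$$
The first gives $J\le\beta^2E/(\beta-I^2)$ and, since $R\ge1$, also $I^2\le\beta E$. The second gives $J>1/2$ at $s=1$, and then $4JE\ge1$ at $s=1/(2J)$. Hence
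$$4\beta^2(1-I)^2+I^2\ge\beta .$$
Equality holds here at the two points
$$I_1=\frac{2r^2+r}{2r^2+2r+1}\ <\ I_2=\frac{2r^2-r}{2r^2-2r+1}.$$
The increasing function $I^2-\beta(1-I)$ has the sign of $1-2r^2$ at $I_1$ and the opposite sign at $I_2$. Thus $I^2\le\beta E$ excludes $I\ge I_2$, and we have $I\le I_1$.

Conversely, one checks that $1/2<I_1<\beta$. For $I\in(1/2,I_1)$, the choice $R=\rho+E/I$ gives $R>1$ and $4JE>1$. After a slight reduction of $R$, both parts of (13) hold strictly. So (8) and (9) hold for large $n$. ∎

## 6 Efficiency of a Just Distribution

We next show that when $n$ is unrestricted, the two bounds of Theorem 1 are the only restrictions on efficiency and equality. This holds for each of the familiar inequality-averse criteria separately.

Say that a sequence $W_n$ of homogeneous criteria *discounts small elites* if
$$W_n(y)\le\mu+o(1)$$
whenever $\langle y\rangle$ stays bounded and $\mu$ is the mean of all but $j=o(n)$ components of $y$. The maximin criterion obviously has this property. The Gini criterion has it because it is at most $\mu+(j/n)\langle y\rangle$. The power mean of order $r\in(0,1)$ has it because Jensen's inequality gives $W^r\le\mu^r+(j/n)^{1-r}\langle y\rangle^r$. Power means of lower order are smaller still.

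**Theorem 3** *Let $p=1$, and suppose that the criteria $W_n$ discount small elites. The closure of the set of pairs $(e,E)$ of optimal allocations, over all societies of all sizes, is*
$$\Bigl\{(e,E):\ e\le1,\quad\tfrac25\le E\le1,\quad eE\ge\tfrac14\Bigr\}. \tag{14}$$
*This remains true if only ordered societies are used and one optimal allocation is selected arbitrarily in each.*

*Proof.* Theorem 1 gives one inclusion. For the other it suffices to approximate an interior point $(e,E)$ of the convex set (14). Define
$$c=\min\{1,e(2-E)\},\qquad 1+a=\max\{1,e(2-E)\},$$
$$f^*=\frac{1+a}{2-E},\qquad t^*=1-f^*,\qquad H=(a+t^*)\frac{1-E}{E}.$$
Then $cf^*=e$, $0<f^*<1$, and $a+t^*=f^*(1-E)$. Moreover
$$eE>\frac{1+a}4. \tag{15}$$
This is the hypothesis $eE>1/4$ when $a=0$. When $a>0$ we have $eE=(1+a)E/(2-E)$, and (15) follows from $E>2/5$.

Let $j=\lfloor\sqrt n\rfloor$. The first $n-j$ recipients produce nothing. For the other $j$, whom we call producers, set $u_i(\alpha)=c\alpha+(1-c)\min\{\alpha,n/j\}$. Let $v(\alpha)=a+\min\{\alpha,nH\}$. This society is ordered, and $U^*=n$.

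Consider first the allocation that gives $t^*$ to everyone but recipient $n$. Its efficiency tends to $cf^*=e$, and for large $n$ its equality is at least $(a+t^*)/(a+t^*+H)=E$.

Now take any optimal allocation, and define
$$t=\frac1n\sum_{i\le n-j}\min\{x_i,nH\},\qquad g=\frac1n\sum_{i>n-j}\min\{x_i,n/j\},\qquad f=\frac1n\sum_{i>n-j}(x_i-n/j)^+ .$$
Then $t+g+f\le1$, and the efficiency is $g+cf$. The mean of $w_i$ over nonproducers is $a+t+o(1)$, and for large $n$,
$$a+t+g+\min\{f,H-1/j\}\le\langle w\rangle\le a+1 .$$
Pass to a subsequence on which $t$, $g$, $f$ and the equality converge. Use the same letters for the first three limits and $E'$ for the last. Optimality gives $(g+cf)E'\ge eE$, so that $g+f>0$. Since small elites are discounted,
$$eE\le(g+cf)E'\le\Phi(t,g,f):=\frac{(g+cf)(a+t)}{a+t+g+\min\{f,H\}}. \tag{16}$$

If $f\le H$, then $\Phi\le(a+t+g+f)/4\le(1+a)/4$, contrary to (15). So $f>H$, and $\Phi(t,g,f)\le\Phi(t,g,1-t-g)$, with equality only if $f=1-t-g$.

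On the interval $[0,1-t-H]$, the function $s\mapsto\Phi(t,s,1-t-s)$ is a ratio of affine functions. It is at least $eE$ at $s=g$. It is less than $eE$ at the right endpoint, by the case just excluded. It is therefore strictly decreasing, and
$$\Phi(t,g,f)\le\frac{c(1-t)(a+t)}{a+t+H},$$
with equality only if $g=0$ and $f=1-t$.

The right side is strictly log-concave in $t$. Its logarithmic derivative at $t^*$ is $-1/f^*+(1-E)/(a+t^*)=0$, and its value there is $eE$. So (16) forces $(t,g,f)=(t^*,0,f^*)$ and holds with equality throughout. The limiting efficiency is $cf^*=e$, and $E'=E$. ∎

In this model, then, the worst-case price of fairness is exactly 3/4 for the lexmax, Gini, Nash and other alpha fairness criteria alike. The part of (14) with $e=1$ shows that inequality close to 3/5 can be optimal with almost no loss of output.

## 7 Rawlsian Distribution in a Multiclass Society

The society (10) gives one person a substantial share of all utility. When every class is large, the difference principle is stricter, and the distributions it can justify are described by one inequality. The *$N$-fold replica* of a vector repeats each component $N$ times.

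**Theorem 4** *Let $y$ be strictly positive, and let $\varphi$ be the fraction of its components that equal its minimum. If*
$$\langle y\rangle\le(1+\varphi)\min_iy_i, \tag{17}$$
*then every replica of $y$, once sorted, is the unique Rawlsian distribution of some ordered society. If (17) fails, then for all sufficiently large $N$ the $N$-fold replica is not Rawlsian in any separable society.*

*Proof.* Scale $y$ so that $y_i=1+d_i$ with $\min_id_i=0$, and let $D=\langle d\rangle$. Condition (17) reads $D\le\varphi$, and it is unchanged by replication.

Suppose that $D\le\varphi$, and let $y$ denote the sorted replica and $n$ its length. If $D=0$, take $v$ constant and $u_i(\alpha)=\alpha$. Otherwise let
$$x_i=d_i/D,\qquad v(\alpha)=1+D\alpha,\qquad u_i(\alpha)=(1+D)\min\{\alpha,x_i\}.$$
The allocation $x$ yields $y$. An allocation with minimum $t$ has output at most $n(1+D)(1-\varphi t)$, so its smallest utility is at most $(1-\varphi t)(1+Dt)$. This is less than 1 when $t>0$. When $t=0$, the value 1 requires full output, which only $x$ achieves.

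Conversely, suppose that $D>0$ and that the $N$-fold replica arises from a Rawlsian allocation $x$ in a separable society. Scale $v$ so that $w_i=1+d_i$. The $k$ recipients with $d_i=0$ have the same allotment $m$, since $v$ is strictly increasing until it is constant. Take $N$ so large that every $\delta_i=d_i/(k+1)$ is below the smallest positive component of $d$.

Fix $i$ with $d_i>0$. By concavity and continuity, there is an $\alpha$ between $m$ and $(km+x_i)/(k+1)$ with $v(\alpha)=1+\delta_i$. Give $\alpha$ to recipient $i$ and to the $k$ least advantaged. This leaves $\sum_jw_j$ unchanged, raises $\min_jw_j$ to $1+\delta_i$, and reduces output by at most $u_i(x_i)$. Spend any unused resources by raising the lowest allotments to a common level. Doing so cannot reduce output or increase any ratio $w_j/\min_lw_l$.

Optimality of $x$ therefore requires
$$\Bigl(1-\frac{u_i(x_i)}{U(x)}\Bigr)(1+\delta_i)\le1,\qquad\text{that is,}\qquad\frac{u_i(x_i)}{U(x)}\ge\frac{d_i}{k+1+d_i}.$$
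Summing over the replica gives $\sum_id_i/(k+1+d_i)\le1$. The left side depends only on $y$ and $N$, and it tends to $D/\varphi$. If $D>\varphi$, the inequality fails for all large $N$. ∎

The test (17) involves neither productivities nor the utility function. If the least advantaged class is a fifth of a large society, mean utility can exceed its utility by at most a fifth. The reason is that a small bottom class is cheap to help.

## 8 Rawlsian and Utilitarian Allocations Compared

The results so far concern the utility that recipients enjoy. Hooker's comparison with utilitarianism concerns the resources they are allotted. In an ordered society, sorting an allocation into increasing order does not reduce output, by the exchange argument of Hooker [2010, Lemma 1]. We therefore compare sorted allocations. An allocation is *utilitarian* if it maximizes $U$.

**Theorem 5** *Let $x$ and $z$ be allocations, both in nondecreasing order. There is a separable society in which $x$ is Rawlsian and $z$ is the unique utilitarian allocation if and only if*

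*(a) $x_1\ge z_1$, and*

*(b) there are no $i<j$ with $x_i>\max\{x_1,z_i\}$ and $x_j<z_j$.*

*In this case the society can be chosen to be ordered, with $x$ as its unique Rawlsian allocation.*

*Proof.* For necessity, suppose that $x_i>z_i$ and $x_j<z_j$. For small $\varepsilon>0$, concavity and the uniqueness of $z$ give
$$u_j(x_j+\varepsilon)-u_j(x_j)\ge u_j(z_j)-u_j(z_j-\varepsilon)>u_i(z_i+\varepsilon)-u_i(z_i)\ge u_i(x_i)-u_i(x_i-\varepsilon).$$
So a small transfer from $i$ to $j$ strictly raises output.

If (b) fails, this transfer leaves the smallest allotment unchanged. It does not raise $\sum_lw_l$, because $x_i\le x_j$ and $v$ is concave. It therefore improves (3). If (a) fails, everyone with the smallest allotment has $x_j<z_j$, while some $i$ has $x_i>z_i$. Equal small transfers from $i$ to each of them raise output and increase no ratio $w_l/w_1$. This again improves (3).

For sufficiency, if $x=z$ take $v$ constant and $u_i(\alpha)=\min\{\alpha,z_i\}$. Otherwise let $l$ be the last index with $x_l<z_l$, and put $m=x_1$ and $h=z_l$. By (b), $x_i\le\max\{m,z_i\}$ for $i\le l$. For $i>l$ we have $x_i\ge z_i\ge h$.

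Let $g_i$ be continuous and piecewise linear, with $g_i(0)=0$ and
$$g_i'(\alpha)=\begin{cases}2&\text{if }\alpha<\min\{x_i,z_i\},\\ 2/3&\text{if }x_i<\alpha<z_i,\\ 1/3&\text{if }z_i<\alpha<x_i,\\ -n&\text{if }\alpha>\max\{x_i,z_i\}.\end{cases}$$
Let $\phi(\alpha)=\min\{\alpha,h\}$. For a large constant $A$, define
$$u_i(\alpha)=A+n\alpha+g_i(\alpha),\qquad v(\alpha)=A+\phi(\alpha)+n\min\{\alpha,m\}.$$
The slope $g_i'(\alpha)$ is nonincreasing in $\alpha$ and nondecreasing in $i$, so the society is ordered. Since $g_i(\alpha)-\alpha/2$ has its unique maximum at $z_i$, the unique utilitarian allocation is $z$.

Put $\psi_1=g_1+(n-1)\phi$, and $\psi_i=g_i-\phi$ for $i\ge2$. We bound the slope of $\psi_i$ on three intervals.

- For $\alpha>x_i$ it is at most $-1/3$. Indeed, if $x_i<\alpha<z_i$, then $i\ne1$ by (a), and $i\le l$, so that $\alpha<h$.
- For $m<\alpha<x_i$ it is at least $1/3$. Indeed, if also $\alpha>z_i$, then $i>l$, so that $\alpha>h$.
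- For $\alpha<m$ it is at least $-2/3$.

Consequently
$$\psi_i(\alpha)\le\psi_i(x_i)-\tfrac13|\alpha-x_i|+(m-\alpha)^+. \tag{18}$$

For an allocation $x'$ with minimum $m'$, write
$$V=\sum_iv(x_i'),\qquad\Delta=V-nv(m'),\qquad G(x')=\sum_ig_i(x_i')-\Delta .$$
Since some $x_i'\ge1\ge m$, we have
$$\Delta\ge\sum_i\phi(x_i')-n\phi(x_1')+n(m-m')^+,$$
with equality at $x'=x$. Combining this with (18) yields
$$G(x')\le G(x)-\tfrac13\|x'-x\|_1. \tag{19}$$

The Rawlsian objective (3) at $x'$ is
$$U\Bigl(1-\frac\Delta V\Bigr)=nA+n^2+G(x')-\frac{\Delta\,(U-V)}{V}.$$
The functions $\Delta$, $U-V$ and $V-nA\ge0$ are bounded and Lipschitz on the set of allocations, and they do not depend on $A$. So the last term has Lipschitz constant $O(1/A)$. Once this constant is below 1/3, inequality (19) shows that $x$ is the unique Rawlsian allocation. ∎

Relative to utilitarianism, the difference principle never lowers the floor. But anyone above the floor who gains must rank higher than everyone who loses. The burden falls on the middle, and the top may gain from it. The reason is that a concave $v$ makes it cheap to invest in those who already have much, since the investment adds little to their claim on output.

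For example, $z=(0,\frac32,\frac32)$ and $x=(0,0,3)$ satisfy (a) and (b). Here the utilitarian allocation strictly Lorenz dominates the Rawlsian one. In the society just constructed, utilities are proportional to $(A,A+\frac32,A+\frac32)$ under $z$ and to $(A,A,A+\frac32)$ under $x$. So the Gini coefficient of utility is also higher under the difference principle.

For resources, the reversal can be almost total within Hooker's own family of power functions.

**Theorem 6** *Fix $q,\varepsilon\in(0,1)$, and let $v(\alpha)=\alpha^q$. Let $\lceil\varepsilon n\rceil$ recipients produce nothing, and let the rest have $u_i(\alpha)=\alpha^{1-1/n}$. As $n\to\infty$, the Gini coefficient of the utilitarian allocation tends to $\varepsilon$, while that of every Rawlsian allocation tends to 1.*

*Proof.* The utilitarian allocation divides the budget equally among the productive recipients, which gives the first claim.

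Fix $\delta\in(0,1)$. Give $\delta$ to everyone except one productive recipient, who receives the rest. Then $U/n\ge(1-\delta)n^{-1/n}$ and $E\ge\delta^q/(\delta^q+n^{q-1})$. Since $\delta$ is arbitrary, Rawlsian allocations satisfy $\liminf UE/n\ge1$.

If a Rawlsian allocation $x$ has minimum $m$, Jensen's inequality gives $U/n\le(1-\varepsilon m)^{1-1/n}$. Hence $m\to0$ and $E\to1$, so that $\langle x^q\rangle=m^q/E\to0$. Finally,
$$\frac1{n^2}\sum_{i,j}\min\{x_i,x_j\}\le\langle x^q\rangle\langle x^{1-q}\rangle\le\langle x^q\rangle\to0,$$
and the Gini coefficient of $x$ is one minus the left side. ∎

Here the difference principle treats identical producers very differently. Cremer et al. [2008] find a related effect in another model, where nonconvexities arising from income taxation favor unequal education.

## 9 Conclusion

We asked how far an appeal to productivity can go in defending inequality. When output is shared in proportion to a common concave function of allotments, and returns to scale are nonincreasing, there is an exact limit. No continuous, symmetric, quasiconcave and Paretian criterion selects a distribution whose inequality, by its own measure, reaches 3/5. None sacrifices as much as 3/4 of attainable output. The Rawlsian, Gini and alpha fairness criteria approach both limits. Under increasing returns of bounded degree, Corollary 1 gives the exact Rawlsian limit as well.

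For the difference principle, these limits can be checked without knowing anyone's productivity. Under nonincreasing returns, the least advantaged must enjoy more than two fifths of mean utility. In a separable society of large classes, the mean can exceed their utility only by a fraction equal to their share of the population.

The protection applies to the utility people enjoy rather than to the resources they command. Compared with utilitarianism, the difference principle sets a floor that is at least as high, but it may concentrate nearly all resources in a few hands. These conclusions depend on the sharing rule (2) and on a utility function common to all recipients. It remains to be seen which other sharing rules place a limit on justifiable inequality.
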